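# Two-Sided Estimates for the Suboptimality of Affine Controllers with a Constraint Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite horizon output feedback control of linear systems with bounded noise, an expected convex quadratic cost, and $m$ two-sided state and input constraints that must hold almost surely. Hadjiyiannis, Goulart and Kuhn bound the suboptimality of affine controllers from above, assuming that the conditional means of the noise are linear. Their estimate can be too large by a factor of order $\sqrt n$ in noise dimension $n$. We analyse a conic program of polynomial size that is at least as tight as theirs. It remains valid without linearity if the second moments of the conditional means are known. For any affine controller with relative constraint margin $\gamma$, it determines the true suboptimality to within a factor $7\beta_m/\gamma$, where $\beta_m$ measures the tails of the noise. For subgaussian noise with linear conditional means, this factor is $O(\sqrt{\log 2m}/\gamma)$, whatever the stability or conditioning of the problem. Unless P = NP, no polynomial-time method using the same distributional information improves the factor by more than a constant, and without a margin no finite factor is achievable in general.

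**Key words.** Stochastic Optimal Control, Affine Control Policies, Approximation Guarantees

## 1 Introduction

We ask how accurately one can estimate, by tractable means, the cost of restricting a constrained linear system to affine feedback.

Hadjiyiannis, Goulart and Kuhn [8], building on the dual decision rules of [10], enclose the optimal cost between the values of two conic programs [8, Theorem 5.1]. Their lower bound requires the conditional means of the noise to be linear in the observations. A small gap between the two values certifies a good affine controller. A large gap is inconclusive, since either the controller or the lower bound may be responsible.

The method has been extended to infinite horizons [14] and to decentralized control [11]. Other lower bounds use polynomial or lifted decision rules [1, 6], information relaxations [3], or quadratic underestimates of the cost and value function [15, 16]. On the design side, Yu and Ho [17] blend linear controllers into a nonlinear one that satisfies hard constraints and is no worse than the linear design. Worst-case cost ratios for affine policies are known in two-stage robust optimization [2], but they do not measure the loss in a given instance. To our knowledge, none of these works gives a polynomial-size estimate of that loss with a dimension-free guarantee on its relative accuracy under hard state constraints.

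We prove such a guarantee. Let $\Delta$ be the true suboptimality of an affine controller, and let $\hat\Delta$ be the excess of its cost over our lower bound. If the controller satisfies $m$ two-sided constraints with relative margin $\gamma$, then
$$\frac{\gamma}{7\beta_m}\,\hat\Delta\;\le\;\Delta\;\le\;\hat\Delta ,$$
where $\beta_m$ is a tail level defined in Section 2. The left inequality is realized by an explicit nonlinear controller that meets the constraints almost surely. Thus a large gap now produces a better controller. For uniform noise on boxes or ellipsoids with linear conditional means, $7\beta_m$ can be replaced by $(1+o(1))\sqrt{2\ln m}$. The horizon and the system dimensions then enter only through $m$.

The ingredients of the lower bound are known. We combine the conic constraints of [8] with mean-square constraints, which appear in [5] and, in dual form, in [15, 16]. We impose both after a lifting of the noise in the spirit of [6]. Our contribution is the accuracy guarantee and its optimality. The logarithm arises as in the rounding argument of Nemirovski, Roos and Terlaky [13], and truncation of a martingale by stopping is classical [7]. Here the rounding must be causal and feasible for every disturbance, and its loss must be small relative to $\hat\Delta$, however small $\hat\Delta$ is.

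Section 2 states the problem. Sections 3 and 4 construct the lower bound and the improving controller. Section 5 contains the main theorem, and removes the worst-case margin for two classes of problems with ellipsoidal noise. Section 6 gives examples that establish sharpness and hardness, and Section 7 concludes. Technical proofs are collected in an appendix.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $|\cdot|_\infty$ for the maximum norm, and $\|X\|=(\mathbb E X^2)^{1/2}$ for a scalar random variable $X$. The $i$th row of a matrix $F$ is $F_i$, the pseudo-inverse is $F^\dagger$, and $e_0=(1,0,\dots,0)$. An asterisk on the name of a problem denotes its optimal value. Relations between random variables hold almost surely.

## 2 Problem Statement and Assumptions

We use the model of [8]:
$$x_{t+1}=A_tx_t+B_tu_t+C_t\xi_t,\qquad y_t=D_tx_t+E_t\xi_t,\qquad t=1,\dots,T-1,$$
with $x_1$ known. Dimensions may vary with $t$. Put $\xi=(1,\xi_1,\dots,\xi_{T-1})\in\mathbb R^{1+n}$, so that the stacked state is $x=Bu+C\xi$. The support $\Xi$ of $\xi$ is compact, convex, spans $\mathbb R^{1+n}$, and is given by finitely many $p$-order cone inequalities. Let $M=\mathbb E[\xi\xi^\top]$.

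By [8, Proposition 2.1], the information available at time $t$ does not depend on the controller. It equals $\mathcal F_t=\sigma(G_t\xi)$, where $G_t\xi$ collects the constant $1$ and the purified outputs up to time $t$. Thus $\mathcal F_0$ is trivial and $\mathcal F_1=\sigma(E_1\xi_1)$. We set $\mathcal F_T=\sigma(\xi)$. Let $\mathcal N$ be the space of square-integrable policies $u$ such that each $u_t$ is $\mathcal F_t$-measurable.

Given $J_u,J_x\succeq0$, the control problem is
$$\begin{array}{ll}\inf& f(u):=\mathbb E[u^\top J_uu+x^\top J_xx]\\ \text{s.t.}&u\in\mathcal N,\quad Ku+K'\xi=0,\quad |z(u)|_\infty\le1,\end{array}\tag{$\mathcal P$}$$
where $z(u):=Fu+F'\xi\in\mathbb R^m$ and $m\ge1$. The state has been eliminated from the constraints. A feasible policy has *margin* $\gamma\in(0,1]$ if $|z(u)|_\infty\le1-\gamma$.

A policy is *affine* if each $u_t$ is linear in $G_t\xi$. The upper bound problem $\tilde{\mathcal P}_u$ of [8] is the restriction of $\mathcal P$ to affine policies. The lower bound problem $\tilde{\mathcal P}_\ell$ of [8] results from $\tilde{\mathcal P}_u$ on replacing $|z(u)|_\infty\le1$ by
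$$\mathbb E[(1\pm z_i(u))\,\xi]\in\operatorname{cone}\Xi,\qquad i=1,\dots,m.\tag{2.1}$$

**Remark 1.** The inequalities in [8] have the form $s_i\ge0$, with $s_i$ linear in $(u,\xi)$. Suppose the constraints imply $s_i\le\bar s_i$ for some $\bar s_i>0$, as they do when the inputs are bounded. Then we may take $z_i=1-s_i/\bar s_i$. This adds a redundant inequality, which leaves $\mathcal P^*$ and $\tilde{\mathcal P}_u^*$ unchanged and cannot decrease $\tilde{\mathcal P}_\ell^*$. An unbounded slack can be carried through Section 3, with the same proofs, by imposing only $\mathbb E[s_i\xi]\in\operatorname{cone}\Xi$. Hence our lower bound covers every problem in [8]. The accuracy guarantees need the two-sided form.

### 2.1 Innovations and Tail Levels

Define
$$\hat\xi_t=\mathbb E[\xi\mid\mathcal F_t],\qquad \zeta_t=\hat\xi_t-\hat\xi_{t-1},\qquad\Sigma_t=\mathbb E[\zeta_t\zeta_t^\top],\qquad t=0,\dots,T,$$
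with $\hat\xi_{-1}=0$. Then $\xi=\sum_t\zeta_t$, and $\mathbb E[\zeta_s\zeta_t^\top]=0$ for $s\ne t$. The hypothesis of [8] is equivalent to the following condition, which we assume only where stated.

**A1.** *For $t=1,\dots,T-1$, the conditional mean $\hat\xi_t$ is linear in $G_t\xi$.*

It holds, for example, for elliptically contoured noise [8, Proposition 2.2]. Under A1, conditional means agree with linear least squares estimates, so
$$\hat\xi_t=MG_t^\top(G_tMG_t^\top)^\dagger G_t\xi\qquad(t<T),$$
and the $\Sigma_t$ are explicit functions of $M$. Without A1 we regard the $\Sigma_t$ as given. They do not depend on the cost, the constraints or the controller, but we do not claim that they are always easy to compute.

Let $\mathcal H$ be the span of the components of $\zeta_0,\dots,\zeta_T$. It contains the components of $\xi$, and under A1 it is spanned by them. For $\alpha\in(0,1]$ define the *tail level*
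$$\beta(\alpha)=\min\big\{b\ge1:\ \|(|X|-b)_+\|\le\alpha\ \text{ for all }X\in\mathcal H\text{ with }\|X\|\le1\big\},$$
and put $\beta_m=\beta(2^{-10}m^{-1/2})$. These numbers are finite because $\mathcal H$ is a finite-dimensional space of bounded random variables.

We call the noise *$\sigma$-subgaussian* if, for all vectors $a$,
$$\mathbb E\exp\big(a^\top(\xi-\mathbb E\xi)\big)\le\exp\big(\sigma^2\operatorname{Var}(a^\top\xi)/2\big).$$

**Proposition 2.1.** *Suppose that A1 holds.*

*i) For $\sigma$-subgaussian noise, $\beta(\alpha)\le1+2\sigma\sqrt{\ln(2\sigma/\alpha)}$. Uniform distributions on products of ellipsoids, including boxes, have $\sigma=1$.*

*ii) For log-concave noise, $\beta(\alpha)\le1+\ln(2/\alpha^2)$.*

The proof is in the appendix. Both numerical examples of [8] have $\sigma=1$.

## 3 Lower Approximations of $\mathcal P$ and Innovation Policies

Let $\mathcal N_\zeta$ consist of the policies in $\mathcal N$ whose components lie in $\mathcal H$. It contains all affine policies.

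**Proposition 3.1.** *The problem*
$$\begin{array}{ll}\inf&f(u)\\ \text{s.t.}&u\in\mathcal N_\zeta,\quad Ku+K'\xi=0,\quad (2.1),\\ &\|z_i(u)\|\le1,\quad i=1,\dots,m\end{array}\tag{$\hat{\mathcal P}_\ell$}$$
*satisfies $\hat{\mathcal P}_\ell^*\le\mathcal P^*$. Under A1 it also satisfies $\tilde{\mathcal P}_\ell^*\le\hat{\mathcal P}_\ell^*$.*

**Proposition 3.2.** *Problem $\hat{\mathcal P}_\ell$ is equivalent to the following conic program of polynomial size. Its variables are matrices $U_0,\dots,U_T$, where the rows of $U_t$ that belong to inputs $u_s$ with $s<t$ are zero:*
$$\begin{array}{lll}\inf&\sum_t\operatorname{tr}\big[\big(U_t^\top J_uU_t+(BU_t+C)^\top J_x(BU_t+C)\big)\Sigma_t\big]\\ \text{s.t.}&(KU_t+K')\Sigma_t=0,&t=0,\dots,T,\\ &Me_0\pm\sum_t\Sigma_t(F_iU_t+F_i')^\top\in\operatorname{cone}\Xi,&i=1,\dots,m,\\ &\sum_t(F_iU_t+F_i')\Sigma_t(F_iU_t+F_i')^\top\le1,&i=1,\dots,m.\end{array}$$

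### Proof of Proposition 3.1

Let $\Pi$ be the orthogonal projection of $L^2$ onto $\mathcal H$, applied componentwise. The following lemma is proved in the appendix.

**Lemma 3.3.** *If $u\in\mathcal N$ and $Ku+K'\xi=0$, then $\Pi u\in\mathcal N_\zeta$, $K\Pi u+K'\xi=0$, and*
$$f(\Pi u)\le f(u),\qquad\|z_i(\Pi u)\|\le\|z_i(u)\|,\qquad\mathbb E[z_i(\Pi u)\xi]=\mathbb E[z_i(u)\xi].$$

Let $u$ be feasible in $\mathcal P$. Then $\|z_i(u)\|\le1$. Moreover, (2.1) holds because $(1\pm z_i(u))\xi$ takes values in the closed convex cone generated by $\Xi$. By the lemma, $\Pi u$ is feasible in $\hat{\mathcal P}_\ell$ and costs no more than $u$.

Under A1, any $u\in\mathcal N_\zeta$ has $u_t=Q_t\xi$ for some matrix $Q_t$. Conditioning on $\mathcal F_t$ gives $u_t=Q_t\hat\xi_t$, so $u$ is affine. Thus $\hat{\mathcal P}_\ell$ is $\tilde{\mathcal P}_\ell$ with $m$ additional constraints. □

### Proof of Proposition 3.2

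Every $u\in\mathcal N_\zeta$ has the form $\sum_tU_t\zeta_t$. Conditioning $u_s$ on $\mathcal F_s$ removes the terms with $t>s$, so the $U_t$ can be chosen with the stated zero pattern. Conversely, this pattern ensures causality.

Now $x=\sum_t(BU_t+C)\zeta_t$ and $z(u)=\sum_t(FU_t+F')\zeta_t$. Orthogonality of the innovations and the identity $\mathbb E\xi=Me_0$ give the objective and the last two constraints. Orthogonality also shows that $\sum_t(KU_t+K')\zeta_t$ vanishes exactly when every $(KU_t+K')\Sigma_t$ does. □

## 4 Upper Approximations of $\mathcal P$ and Stopped Control Policies

Fix a feasible affine policy $u^0$. Its true and estimated suboptimality are
$$\Delta=f(u^0)-\mathcal P^*,\qquad\hat\Delta=f(u^0)-\hat{\mathcal P}_\ell^*.$$
For $\varepsilon\in(0,1)$ put
$$\alpha=\frac{\varepsilon^3}{128\sqrt m},\qquad b=1+(1+\varepsilon)^2\beta(\alpha),\qquad\rho_\varepsilon=\frac b{1-\varepsilon}.\tag{4.1}$$

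We construct a correction to $u^0$ in two steps. First, let $u^1\in\mathcal N_\zeta$ solve
$$\min\{f(u):\ u\in\mathcal N,\ Ku+K'\xi=0,\ \|z_i(u)\|\le1+\varepsilon\ \text{ for all }i\}.\tag{4.2}$$
By Lemma 3.3, this problem can be restricted to $\mathcal N_\zeta$, where it is a conic program as in Proposition 3.2. The minimum is attained. Indeed, the triples $(J_u^{1/2}u,J_x^{1/2}x,z(u))$ range over a finite-dimensional affine space, in which the mean-square constraints and $f(u)\le f(u^0)$ define a nonempty compact set.

Second, put $\delta=u^1-u^0$ and consider the forecasts
$$d^t=\mathbb E[\delta\mid\mathcal F_t]\quad(0\le t<T),\qquad d^{-1}=0.$$
Each $d^t$ is a plan for the whole horizon, and $d^{T-1}=\delta$. Define
$$\tau=\min\{t:\ |Fd^t|_\infty>b\},\qquad v=d^{\tau-1},\tag{4.3}$$
with $\tau=T$ if no such $t$ exists. In words, the controller updates its plan until an update would move some constrained quantity too far. It then completes the last accepted plan. Under A1 this requires only linear filtering and a threshold test.

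**Proposition 4.1.** *The correction $v$ belongs to $\mathcal N$ and satisfies $Kv=0$ and $|Fv|_\infty\le b$. Moreover,*
$$\|a^\top(\delta-v)\|\le\frac{\varepsilon^2}{16}\,\|a^\top\delta\|\quad\text{for every vector }a.\tag{4.4}$$

Since (4.4) holds in all directions at once, no condition number will enter the cost estimate.

**Proposition 4.2.** *For every $\gamma\in(0,1]$, the causal policy $u=u^0+(\gamma/b)v$ satisfies the equality constraints, and*
$$|z(u)-z(u^0)|_\infty\le\gamma,\qquad f(u)\le f(u^0)-\frac\gamma{\rho_\varepsilon}\hat\Delta.$$

### Proof of Proposition 4.1

For $X\in\mathcal H$ write $X^\star=\max_{0\le t\le T}|\mathbb E[X\mid\mathcal F_t]|$. We use the following maximal estimates, proved in the appendix.

**Lemma 4.3.** *Let $\alpha\in(0,1]$, $\beta=\beta(\alpha)$, and $X\in\mathcal H$ with $\|X\|\le1$. For every $r>0$ and every event $\mathcal A$,*
$$\mathbb P\big(X^\star>(1+r)\beta\big)\le\frac{4\alpha^2}{r^2\beta^2},\qquad\|X^\star1_{\mathcal A}\|\le\beta\sqrt{\mathbb P(\mathcal A)}+2\alpha.$$

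Since $\delta$ is causal, $d^t_s=\delta_s$ for $t\ge s$. The input of $v$ at time $s$ is therefore
$$v_s=\delta_s1_{\{\tau>s\}}+\sum_{t=0}^sd_s^{t-1}1_{\{\tau=t\}},$$
which is $\mathcal F_s$-measurable. From $K\delta=0$ we get $Kd^t=0$ for all $t$, hence $Kv=0$. The bound $|Fv|_\infty\le b$ follows from the definition of $\tau$.

Put $\mathcal A=\{\tau<T\}$ and $X_i=z_i(u^1)/(1+\varepsilon)$, so that $X_i\in\mathcal H$ and $\|X_i\|\le1$. Since $F\delta=z(u^1)-z(u^0)$ and $u^0$ is feasible,
$$|F_id^t|\le(1+\varepsilon)X_i^\star+1.$$
On $\mathcal A$, some $X_i^\star$ thus exceeds $(1+\varepsilon)\beta(\alpha)$. The first estimate of the lemma and a union bound give
$$\beta(\alpha)\sqrt{\mathbb P(\mathcal A)}\le2\alpha\sqrt m/\varepsilon=\varepsilon^2/64.$$
Finally, $v=\delta$ outside $\mathcal A$, so $|a^\top(\delta-v)|\le2(a^\top\delta)^\star1_{\mathcal A}$. Because $a^\top\delta\in\mathcal H$, the second estimate yields
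$$\|a^\top(\delta-v)\|\le2\Big(\frac{\varepsilon^2}{64}+2\alpha\Big)\|a^\top\delta\|\le\frac{\varepsilon^2}{16}\|a^\top\delta\|.\qquad\square$$

### Proof of Proposition 4.2

Let $J=J_u+B^\top J_xB$ and $q(g)=\mathbb E[g^\top Jg]$. The next lemma, proved in the appendix, converts relative closeness to $\delta$ into a cost reduction with no additive error.

**Lemma 4.4.** *Let $\theta=\varepsilon^2/8$. Suppose that $g\in\mathcal N$ satisfies $Kg=0$ and*
$$q(\delta-g)\le\theta^2q(\delta),\qquad\|F_i(\delta-g)\|\le\theta\|F_i\delta\|\quad\text{for all }i.$$
*Then $f(u^0)-f(u^0+\lambda g)\ge(1-\varepsilon)\lambda\hat\Delta$ for all $\lambda\in[0,1]$.*

Applying (4.4) to the rows of $J^{1/2}$ and of $F$ shows that $g=v$ satisfies these hypotheses. Take $\lambda=\gamma/b$ and use $|Fv|_\infty\le b$. □

## 5 Accuracy of the Bounds

Let $\mathcal P_\gamma$ denote $\mathcal P$ with the inequalities relaxed to $|z(u)|_\infty\le1+\gamma$. The following is our main result. Part (i) contains Theorem 5.1 of [8] (see Remark 1).

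**Theorem 5.1.** *In the setting of Section 2, the following hold.*

*i) For every noise distribution, $\hat{\mathcal P}_\ell^*\le\mathcal P^*\le\tilde{\mathcal P}_u^*$. Under A1, also $\tilde{\mathcal P}_\ell^*\le\hat{\mathcal P}_\ell^*$.*

*ii) For every feasible affine policy $u^0$, every $\gamma\in(0,1]$ and every $\varepsilon\in(0,1)$,*
$$f(u^0)-\mathcal P^*\;\le\;\hat\Delta\;\le\;\frac{\rho_\varepsilon}\gamma\big(f(u^0)-\mathcal P_\gamma^*\big).$$

*iii) If $u^0$ has margin $\gamma$, then the policy of Proposition 4.2 is feasible in $\mathcal P$, and*
$$\Delta\;\le\;\hat\Delta\;\le\;\frac{\rho_\varepsilon}\gamma\,\Delta.$$

*Here $\rho_{1/2}\le7\beta_m$. If A1 holds and the noise is $\sigma$-subgaussian with $\sigma$ fixed, then $\varepsilon=1/\ln m$ gives $\rho_\varepsilon\le(1+o(1))\,\sigma\sqrt{2\ln m}$ as $m\to\infty$, uniformly in all other data.*

*Proof.* Part (i) and the left inequalities follow from Proposition 3.1, since $\tilde{\mathcal P}_u$ is a restriction of $\mathcal P$. The policy of Proposition 4.2 is always feasible in $\mathcal P_\gamma$, and it is feasible in $\mathcal P$ when $u^0$ has margin $\gamma$. This gives the right inequalities.

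For $\varepsilon=1/2$ we have $\alpha=2^{-10}m^{-1/2}$ and $\rho_{1/2}=2+\frac92\beta_m\le7\beta_m$. For $\varepsilon=1/\ln m$ we have $\ln(2\sigma/\alpha)=\frac12\ln m+O(\ln\ln m)$, and Proposition 2.1 applies. □

The best affine controller often has no margin. Part (ii) still applies to it, while Section 6.3 shows that part (iii) has no general counterpart. For two classes of problems with ellipsoidal noise, however, it suffices that the *mean* trajectory has a margin.

**Theorem 5.2.** *There is an absolute constant $c$ with the following property. Let the noise be uniform on an $n$-dimensional ellipsoid. Let $u^0$ be a feasible affine policy with $|\mathbb Ez(u^0)|_\infty\le1-\nu$, where $\nu>0$.*

*i) If $k:=\operatorname{rank}E_1\ge c\ln(2m)$, then*
$$\Delta\le\hat\Delta\le\frac c\nu\,\frac nk\sqrt{\ln(2m)}\;\Delta.$$

*ii) If $z(u)=u$, there are no equality constraints, $J\succ0$ has condition number $\kappa$, and $n\ge c\ln(2\kappa)$, then*
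$$\Delta\le\hat\Delta\le\frac c\nu\sqrt{\ln(2\kappa)}\;\Delta.$$

*Proof.* Here A1 holds and $\sigma=1$. Take $\varepsilon=1/2$, so that $\theta=2^{-5}$ in Lemma 4.4. Write the noise as an invertible affine image of a vector $w$ that is uniform on the unit ball of $\mathbb R^n$. Then $z_i(u^0)=\bar z_i+a_i^\top w$, where $|\bar z_i|\le1-\nu$ and, by feasibility, $|a_i|\le1-|\bar z_i|$.

(i) The field $\mathcal F_1$ is generated by the projection of $w$ onto a $k$-dimensional subspace. Inside this subspace choose a $(k-1)$-dimensional one orthogonal to $a_i$, with projector $P_i$. Then $|a_i^\top w|\le|a_i|(1-|P_iw|^2)^{1/2}$. On the event
$$\mathcal E=\Big\{|P_iw|^2\ge\frac{k-1}{2(n+2)}\ \text{ for all }i\Big\}\in\mathcal F_1$$
we therefore have $|z(u^0)|_\infty\le1-\gamma$, with $\gamma=\nu(k-1)/(4(n+2))$.

For a uniform point on the unit sphere of $\mathbb R^d$, the squared length of its projection onto $j<d$ dimensions is at most $j/(2d)$ with probability at most $\exp(\frac j2(\frac12-\ln2))\le e^{-j/11}$ [4, Lemma 2.2]. The vector $w$ is distributed as the first $n$ coordinates of such a point with $d=n+2$. Hence $\mathbb P(\mathcal E^c)\le me^{-(k-1)/11}$. If $c$ is large enough, Proposition 2.1 gives $\beta_m\sqrt{\mathbb P(\mathcal E^c)}\le2^{-7}$.

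Put $g=v1_{\mathcal E}$. This policy is causal and satisfies $Kg=0$. By (4.4) and Lemma 4.3,
$$\|a^\top(\delta-g)\|\le\|a^\top(\delta-v)\|+\|(a^\top\delta)^\star1_{\mathcal E^c}\|\le(2^{-6}+2^{-7}+2^{-9})\|a^\top\delta\|$$
for all $a$, so Lemma 4.4 applies. The policy $u^0+(\gamma/b)g$ is feasible both on $\mathcal E$ and off it. Thus $\Delta\ge\gamma\hat\Delta/(7\beta_m)$, which proves (i).

(ii) In this part take $\alpha=2^{-10}\kappa^{-1/2}$ and $\beta=\beta(\alpha)$. For each scalar input $i$ put
$$\mathcal A_i=\{|\delta_i|>5\beta\}\cup\{|u_i^0|>1-\nu/2\},\qquad g_i=\delta_i1_{\mathcal A_i^c}.$$
The policy $g$ is causal. Since $\|\delta_i\|\le5/2$, Lemma 4.3 bounds the probability of the first event by $4\alpha^2/\beta^2$. The second event implies $|a_i^\top w|>|a_i|/2$. Its probability is thus at most $2e^{-(n+2)/8}$, which is at most $5\alpha^2/\beta^2$ if $c$ is large enough.

Lemma 4.3 now gives $\|\delta_i-g_i\|\le5\alpha\|\delta_i\|$, and hence
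$$q(\delta-g)\le25\alpha^2\kappa\,q(\delta)\le\theta^2q(\delta).$$
The policy $u^0+\lambda g$ is feasible for $\lambda=\nu/(10\beta)$. Lemma 4.4 yields $\Delta\ge\nu\hat\Delta/(20\beta)$, and Proposition 2.1 completes the proof. □

**Remark 2.** Suppose that $x_1=0$, the ellipsoid is centred, and the first columns of $F'$ and $K'$ vanish. Averaging $u(w)$ with $-u(-w)$ shows that an optimal affine policy can be taken to have mean zero. Under the hypotheses of (i) or (ii), Theorem 5.2 then estimates $\tilde{\mathcal P}_u^*-\mathcal P^*$ itself, with $\nu=1$. For an exponentially stable time-invariant plant with fixed stage costs and a positive definite input weight, the factor in (ii) is bounded uniformly in the horizon.

## 6 Examples and Limits of Accuracy

### 6.1 Comparison with the Dual Affine Bound

Let $T=2$, and let $y_1=\xi_1=w$ be uniform on the ball of radius $R=\sqrt{n+2}$ in $\mathbb R^n$, so that $\mathbb E[ww^\top]=I$. Take a scalar input with $|u|\le1$ and the cost $\mathbb E(u-Rw_1)^2$.

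The best affine policy is $w_1/R$, with cost $(R-1/R)^2$. The policy $Rw_1$ satisfies (2.1), so $\tilde{\mathcal P}_\ell^*=0$. The triangle inequality gives $\mathcal P^*\ge\hat{\mathcal P}_\ell^*\ge(R-1)^2$. Therefore
$$\frac{\tilde{\mathcal P}_u^*-\tilde{\mathcal P}_\ell^*}{\tilde{\mathcal P}_u^*-\mathcal P^*}\ge\frac{(R+1)^2}{2R+1}\ge\frac{\sqrt n}2.$$
Here $m=\kappa=\nu=1$. By Theorem 5.2, the corresponding ratio for $\hat{\mathcal P}_\ell$ stays bounded as $n\to\infty$.

### 6.2 Sharpness of the Leading Constant

**Proposition 6.1.** *Let $0<\eta<1/2$. For all sufficiently large $m$ and every $\gamma\in(0,1]$, there is an instance satisfying A1 with $\sigma=1$, and an affine policy with margin $\gamma$, such that $\hat\Delta>0$ and*
$$\hat\Delta\ge(1-2\eta)\,\frac{\sqrt{2\ln m}}\gamma\,\Delta.$$

*Proof.* We begin with a standard random covering of the sphere. Put $k=\lceil\ln^2m\rceil$ and $h=(1-\eta)\sqrt{2\ln m/k}$. Draw independent uniform unit vectors $a_1,\dots,a_m\in\mathbb R^k$. For a fixed unit vector $y$, the density of $a_i^\top y$ at $s$ is at least $\frac12(1-s^2)^{(k-3)/2}$. Hence
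$$\pi:=\mathbb P(a_i^\top y\ge h)\ge\frac1{2k}\big(1-(h+1/k)^2\big)^{k/2}=m^{-(1-\eta)^2-o(1)}.$$
The sphere has a $(1/k)$-net with at most $(3k)^k$ points, and $(3k)^ke^{-m\pi}<1$ for large $m$. We can therefore fix the $a_i$ so that
$$\max_ia_i^\top u\ge(h-1/k)|u|\quad\text{for all }u\in\mathbb R^k.\tag{6.1}$$

Let $w,w'$ be independent and uniform on the ball of radius $R=\sqrt{k+2}$ in $\mathbb R^k$. Take $T=2$, $\xi_1=(w,w')$, $y_1=w$, and
$$f(u)=\mathbb E|u-kw|^2,\qquad z_i(u)=a_i^\top u+(1-\gamma)w_1'/R.$$
The policy $u^0=0$ has margin $\gamma$. The variable $w_1'/R$ is independent of $u$ and has support $[-1,1]$, so feasibility forces $|a_i^\top u|\le\gamma$ for all $i$. By (6.1) and $\mathbb E|w|\le\sqrt k$,
$$\Delta\le\frac{2\gamma k^{3/2}}{h-1/k}.$$

Now let $u=sw$ with $s=(1-R^{-2})^{1/2}$. Then $\|z_i(u)\|\le1$. The vectors in (2.1) have first entry $1$ and two blocks of length at most $1$, so they lie in $\Xi$. Thus $\hat\Delta\ge2sk^2-s^2k=(2-o(1))k^2$. Comparing the two estimates proves the claim. □

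### 6.3 Computational Limits

An estimate of $\Delta$ has *factor* $r$ if it lies in $[\Delta,r\Delta]$. Under A1, our estimate uses the noise only through $\Xi$ and $M$. It has factor $7\bar\beta/\gamma$ for every distribution with these data that satisfies A1 and $\beta_m\le\bar\beta$. Part (ii) below shows that this is optimal up to a constant.

**Proposition 6.2.** *Fix a rational $\gamma\in(0,1/7]$. Unless P = NP, none of the following can be computed in polynomial time.*

*i) An estimate with factor $1/(7\gamma)$ for affine policies with margin $\gamma$, even when A1 holds and the noise is uniform on a box.*

*ii) An estimate for affine policies with margin $\gamma$ that uses the noise only through $\Xi$, $M$ and a number $\bar\beta$, and has factor $\bar\beta/(25\gamma)$ for every distribution with these data that satisfies A1 and $\beta_m\le\bar\beta$.*

*iii) An estimate of $\tilde{\mathcal P}_u^*-\mathcal P^*$ with any finite factor, even when A1 holds and the noise is uniform on a box.*

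*Proof.* Consider a formula with $N$ variables and $p$ clauses, each on three distinct variables. Let $\phi\ge7/8$ be the largest fraction of clauses that can be satisfied simultaneously. It is NP-hard to distinguish $\phi=1$ from $\phi\le9/10$ [9].

Take $T=3$. The controller first observes a symmetric scalar noise $\omega$ and chooses $u_1\in\mathbb R$. It then observes an independent vector $w$, uniform on $[-1,1]^N$, and chooses $u_2\in\mathbb R^p$. Condition A1 holds. Identify each literal with the function $l(w)=\pm w_i$. The cost is $\mathbb E(u_1-\omega)^2$, and the constraints are
$$u_1=\frac1p\sum_ju_{2,j},\qquad|u_{2,j}+(1-\gamma)l(w)|\le1\quad\text{for each literal }l\text{ of clause }j.$$
Thus $m=3p$, and $u^0=0$ has margin $\gamma$.

Put $r_j(w)=1-(1-\gamma)\max_{l\in j}l(w)\ge0$ and $r=p^{-1}\sum_jr_j$. The inequalities say that $-r_j(-w)\le u_{2,j}\le r_j(w)$. The concave function $r$ attains its minimum at a vertex of the cube, so
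$$r_*:=\min r=\gamma+2(1-\gamma)(1-\phi).$$
Since $w$ is independent of $u_1$ and has full support, feasibility implies $|u_1|\le r_*$. Conversely, any such $u_1$ extends to a feasible policy. Take $u_2=0$ if $u_1=0$, and otherwise take $u_{2,j}=u_1r_j(\pm w)/r(\pm w)$, with the sign of $u_1$.

Consequently $\Delta=\max_{|u_1|\le r_*}\mathbb E[2u_1\omega-u_1^2]$. If $\phi\le9/10$, then $u_1=\frac15\operatorname{sign}\omega$ is admissible. We obtain
$$\Delta\le2\gamma\,\mathbb E|\omega|\ \ \text{ if }\phi=1,\qquad\Delta\ge\tfrac25\mathbb E|\omega|-\tfrac1{25}\ \ \text{ if }\phi\le\tfrac9{10}.\tag{6.2}$$

(i) Let $\omega$ be uniform on $[-1,1]$. By (6.2), the estimate is at most $1/7$ in the first case and at least $4/25>1/7$ in the second.

(ii) Take any rational $\bar\beta\ge2+4\sqrt{\ln(2^{11}\sqrt m)}$ of polynomial length, and put $s=\bar\beta/2\ge2$. We define two symmetric laws for $\omega$. Both give weight $s^{-2}$ to the uniform law on $[-s,s]$.

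- The first puts the remaining mass on the two points $\pm\big(2/(3(1-s^{-2}))\big)^{1/2}$. It has $\mathbb E|\omega|\ge1/\sqrt2$.
- The second puts mass $1/(3s^2)$ on each of $\pm s$, and the rest on $0$. It has $\mathbb E|\omega|=7/(6s)$.

Both laws have support $[-s,s]$ and variance $1$, so they give the same $\Xi$ and $M$. Under either law, any $X\in\mathcal H$ with $\|X\|\le1$ satisfies $|X|\le s+|X'|$, where $X'$ is affine in $w$ and $\|X'\|\le1$. Proposition 2.1, applied to $w$, gives $\beta_m\le\bar\beta$.

The same estimate must therefore serve both laws. If $\phi=1$, the second law and (6.2) bound it above by $14/75<1/5$. If $\phi\le9/10$, the first law bounds it below by $\sqrt2/5-1/25>1/5$.

(iii) Use the construction with $\gamma=0$ and $\omega$ uniform on $[-1,1]$. If $\phi=1$, then $r_*=0$ and $u^0$ is optimal. Otherwise $0<r_*\le1/4$, and the unique optimal $u_1$ is the saturation of $\omega$ at $\pm r_*$, which is not affine. The admissible affine $u_1$ form a compact set, so $\tilde{\mathcal P}_u^*>\mathcal P^*$. An estimate with a finite factor thus vanishes exactly when $\phi=1$. □

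## 7 Conclusion

For two-sided constraints, one conic program bounds the suboptimality of an affine controller with margin $\gamma$ from both sides, to within a factor $7\beta_m/\gamma$. A stopped policy achieves the guaranteed improvement. Unless P = NP, the factor is optimal up to a constant among polynomial-time methods that use only the support, the second moments and the tail level of the noise.

One question remains open. For uniform noise on a box under A1, our factor is $(1+o(1))\sqrt{2\ln m}/\gamma$, while the hardness bound for methods that use the full distribution is of order $1/\gamma$. We do not know whether such methods can remove the logarithm in polynomial time.

## A Appendix

### Proof of Proposition 2.1

Under A1, every $X\in\mathcal H$ is an affine function of the noise. Let $\|X\|\le1$, and recall that
$$\|(|X|-b)_+\|^2=\int_0^\infty2y\,\mathbb P(|X|>b+y)\,dy.$$

(i) We have $|\mathbb EX|\le1$ and $\operatorname{Var}X\le1$. Chernoff's bound gives, for $r,y\ge0$,
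$$\mathbb P(|X|>1+r+y)\le2e^{-(r^2+y^2)/(2\sigma^2)}.$$
For $b=1+r$ the integral is thus at most $4\sigma^2e^{-r^2/(2\sigma^2)}$. This equals $\alpha^2$ when $r=2\sigma\sqrt{\ln(2\sigma/\alpha)}$.

If $w$ is uniform on the unit ball of $\mathbb R^d$, then the odd moments of $w_1$ vanish and
$$\mathbb Ew_1^{2j}=\frac{(2j-1)!!}{(d+2)(d+4)\cdots(d+2j)}\le(2j-1)!!\,(\mathbb Ew_1^2)^j.$$
By rotational symmetry, $w$ is $1$-subgaussian. This property is preserved by affine maps and by products of independent vectors.

(ii) A log-concave variable with $\|X\|\le1$ satisfies $\mathbb P(|X|>s)\le e^{1-s}$ for $s>1$ [12, Lemma 5.17]. The integral is then at most $2e^{1-b}$, which gives the claim. □

### Proof of Lemma 3.3

The space $\mathcal H$ is the orthogonal sum of the spaces $\mathcal H_t$ spanned by the components of $\zeta_t$. An $\mathcal F_s$-measurable variable is orthogonal to $\mathcal H_t$ for $t>s$. Its projection therefore lies in $\mathcal H_0\oplus\dots\oplus\mathcal H_s$ and is $\mathcal F_s$-measurable. Hence $\Pi u\in\mathcal N_\zeta$.

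Since $\Pi\xi=\xi$, replacing $u$ by $\Pi u$ replaces every linear function of $(u,\xi)$ by its projection. Apply this to $Ku+K'\xi$, $J_u^{1/2}u$, $J_x^{1/2}x$ and $z(u)$. The remaining claims follow because $\Pi$ is a contraction and preserves inner products with the components of $\xi$. □

### Proof of Lemma 4.3

The process $(|\mathbb E[X\mid\mathcal F_t]|-\beta)_+$ is a nonnegative submartingale with final value $(|X|-\beta)_+$. Doob's $L^2$ maximal inequality gives $\|(X^\star-\beta)_+\|\le2\alpha$. The first claim follows from Chebyshev's inequality. The second follows from $X^\star1_{\mathcal A}\le\beta1_{\mathcal A}+(X^\star-\beta)_+$. □

### Proof of Lemma 4.4

Since $f$ is quadratic, there is a linear functional $L$ such that
$$f(u^0)-f(u^0+h)=L(h)-q(h)\quad\text{for all }h\in\mathcal N.$$
Put $\Gamma=L(\delta)-q(\delta)=f(u^0)-f(u^1)$. Problem (4.2) relaxes $\hat{\mathcal P}_\ell$, so $\Gamma\ge\hat\Delta\ge0$.

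The segment from $u^0$ to $u^1$ is feasible in (4.2). Thus $sL(\delta)-s^2q(\delta)$ is maximized over $[0,1]$ at $s=1$. This gives $L(\delta)\ge2q(\delta)$, that is,
$$q(\delta)\le\Gamma.\tag{A.1}$$

Next put $e=\delta-g$ and $h=\varepsilon e/(3\theta)$. Since $\|F_i\delta\|\le2+\varepsilon\le3$, the hypotheses give $\|F_ih\|\le\varepsilon$. Also $h\in\mathcal N$ and $Kh=0$. Hence $u^0+h$ is feasible in (4.2), and the optimality of $u^1$ together with (A.1) implies
$$L(h)\le\Gamma+q(h)\le\Gamma+\frac{\varepsilon^2}9q(\delta)\le\frac{10}9\Gamma.$$
Therefore $L(e)=(3\theta/\varepsilon)L(h)\le\frac5{12}\varepsilon\Gamma$.

The triangle inequality for the seminorm $\sqrt q$ and (A.1) give
$$q(g)\le(1+\theta)^2q(\delta)\le q(\delta)+\tfrac38\varepsilon\Gamma.$$
For $\lambda\in[0,1]$ we conclude that
$$L(\lambda g)-q(\lambda g)\ge\lambda\big(L(\delta)-L(e)-q(g)\big)\ge\lambda\Big(1-\frac{19}{24}\varepsilon\Big)\Gamma\ge(1-\varepsilon)\lambda\hat\Delta.\qquad\square$$
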